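\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{center}
\large Multiplication in solvable crossed products\\
has the exponent of matrix multiplication
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}\noindent
A matrix multiplication algorithm whose factors are fixed by a
semilinear action of a Galois group is an algorithm for a central
simple algebra. We prove that a central simple algebra of degree $n$
has bilinear complexity $n^{\omega+o(1)}$ over its center, provided it
is split by a tower of cyclic extensions whose total degree divides
$n$. Here $\omega$ is the exponent of matrix multiplication. The
condition holds for all solvable crossed products and all tensor
products of cyclic algebras. For any prime $p$, it holds for an
arbitrary central simple algebra after a field extension of degree
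prime to $p$. For solvable crossed products over an infinite field we
also find the total number of operations in the maximal subfield,
automorphisms and multiplications by precomputed constants included:
it is $n^{\omega-1+o(1)}$. As an application, every finite abelian
subgroup of $PGL(n,{\mathbb C})$ preserves the limit space of some
border decomposition of the matrix multiplication tensor of length
$n^{\omega+o(1)}$.

({\em MSC classification 68Q25, 16K20, 16S35}).
\end{abstract}

{\bf 1. Introduction.} Algorithms for multiplication of $n\times n$
matrices correspond to decompositions of the tensor
$$ {\mathcal T}=\sum_{1\leq i,j,k\leq n}e_{ij}\otimes e_{jk}\otimes e_{ki} $$
into a sum of decomposable tensors. The works [1--3] suggest looking
for short decompositions among those invariant under a finite group.
Symmetry can have a price: Burichenko [4] showed that for $n=3$ a
certain group $S_4\times S_3$ excludes all lengths $\leq23$.

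If the aim is only to multiply matrices, an unsuitable group can be
abandoned. In this article we study a problem where the symmetry is
forced. Suppose the group $G$ of a Galois extension $L/K$ acts on the
ring $M_n(L)$, extending its action on scalars. The fixed ring $A$ is
a central simple $K$-algebra of degree $n$, and all such algebras,
division algebras among them, arise in this way. An algorithm for $A$
is a decomposition of ${\mathcal T}$ all of whose factors are fixed by
$G$. A division algebra has no partition into matrix blocks, so the
usual recursion cannot start. We ask whether this symmetry changes the
exponent, and show that for a large class of algebras it does not.

We now give the definitions. The {\em rank} (or bilinear complexity)
$R_K(A)$ is the least $r$ such that
$$ xy=\sum_{s=1}^r\alpha_s(x)\beta_s(y)c_s\qquad(x,y\in A) $$
for some $K$-linear forms $\alpha_s,\beta_s$ and some $c_s\in A$. By
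$\omega$ we denote the exponent of matrix multiplication over $K$. No
particular bound on $\omega$ is used below. According to the recent
preprint [5], $\omega\leq9/4$ in characteristic zero.

A {\em splitting tower} for a central simple algebra $A$ of degree $n$
is a chain of finite separable extensions
$$ K=K_0\subset K_1\subset\ldots\subset K_s $$
such that $K_s$ splits $A$ and $[K_s:K]$ divides $n$. Its {\em defect}
is the largest degree of a step $K_j/K_{j-1}$ that is not a cyclic
Galois extension. If all the steps are cyclic, the defect is $1$. We
do not require $K_s/K$ to be Galois.
\smallskip

{\bf Theorem 1.} {\em For each $\varepsilon>0$ there is a constant
$C$, depending only on $\varepsilon$ and the characteristic, with the
following property. If a central simple $K$-algebra $A$ of degree $n$
has a splitting tower of defect $b$, then
$$ n^\omega\leq R_K(A)\leq C\,b\,n^{\omega+\varepsilon}. $$ }

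The main example is a {\em crossed product}
$$ A=\bigoplus_{g\in G}Lu_g\,,\qquad u_ga=g(a)u_g\quad(a\in L),\qquad
   u_gu_h=\kappa(g,h)u_{gh}\,, $$
where $G={\rm Gal}(L/K)$ has order $n$ and $\kappa$ is a normalized
$2$-cocycle with values in $L^\ast$. If $G$ is solvable, we can take
$b=1$, whatever the cocycle. Further examples are given in Section~6.
They include Clifford algebras, some division algebras that are not
crossed products, and every central simple algebra after a suitable
extension of degree prime to a given prime.

Rank does not count linear operations. For crossed products we can
count them too. By an {\em operation in $L$} we mean an addition, a
multiplication, a multiplication by a precomputed element of $L$, or
an application of an element of $G$. The defining formulae multiply
two elements of $A$ in $O(n^2)$ operations.
\smallskip

{\bf Theorem 2.} {\em Let $K$ be infinite, and let $A$ be a crossed
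product with a solvable group of order $n$. Then the coordinates of
$xy$ in the basis $(u_g)$ can be computed from those of $x$ and $y$ by
a straight-line program of at most $Cn^{\omega-1+\varepsilon}$
operations in $L$, where $C$ depends only on $\varepsilon>0$ and the
characteristic. Every such program has at least $n^{\omega-1}/4$
operations. }
\smallskip

Our last result concerns groups acting linearly, as in [4]. Put
$M=M_n({\mathbb C})$, and let $PGL(n,{\mathbb C})$ act on
$M^{\otimes3}$ by simultaneous conjugation. A {\em border
decomposition of length $r$} of ${\mathcal T}$ will mean an
$r$-dimensional subspace of $M^{\otimes3}$ that contains
${\mathcal T}$ and is a limit of subspaces spanned by $r$ decomposable
tensors. Landsberg and Micha{\l}ek [6] observed that, by Borel's fixed
point theorem, this subspace can be made invariant under a connected
solvable group of symmetries at no cost. That argument does not apply
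to irreducible groups, such as the Pauli group
$Z_2^{2k}\leq PGL(2^k,{\mathbb C})$.
\smallskip

{\bf Theorem 3.} {\em For every finite abelian subgroup
$H\leq PGL(n,{\mathbb C})$ the tensor ${\mathcal T}$ has an
$H$-invariant border decomposition of length at most
$Cn^{\omega+\varepsilon}$, where $C$ depends only on $\varepsilon>0$.}
\smallskip

Only the limit subspace is claimed to be invariant here. The
decompositions approaching it need not be.

The closest earlier work deals with a single cyclic extension. Caruso
and Le Borgne [7] multiply skew polynomials of degree $n$ over a
cyclic extension of degree $n$ with exponent $\omega$, and this covers
cyclic algebras. Their method relies on the $n$th power of the
variable being central. For skew polynomials of small degree $d$,
Puchinger and Wachter-Zeh [8] need $O(d^{(\omega+1)/2})$ operations on
coefficients. The exponent $\omega-1$ was conjectured in [7]. Chen and
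Ye [9] proved the corresponding lower bound and attained it for split,
Kummer and Artin--Schreier extensions. Ye, Cao and Qiu [10] attained
it for finite fields.

In passing to a tower one meets two difficulties. First, at an
intermediate step the coefficients do not commute, and the power of
the variable is not central. We therefore use an algorithm that
commutes with an arbitrary automorphism (Section~3). It separates
simultaneous products by means of sets without arithmetic
progressions, a device brought to matrix multiplication by Coppersmith
and Winograd [11]. Second, a tower may have $\log_2n$ steps, so a
constant loss at each step would change the exponent. We merge short
steps, giving up cyclicity, and pass a merged step by interpolation in
a primitive element (Section~4). Such interpolation is a known tool,
see [9, Proposition~16], and recursion on batches of independent
products goes back to Sch\"onhage [12]. Theorems 1, 2 and 3 are proved
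in Sections 5, 7 and~8.

{\bf Remark.} We do not prove that $R_K(A)\leq n^{\omega+o(1)}$ for
all central simple algebras. For instance, for the generic division
algebra of large prime degree $n$ we know no splitting tower of defect
less than $n$. Whether its exponent is $\omega$ remains open.
\medskip

{\bf 2. Notation and reductions.} If $K$ is finite, then
$A\cong M_n(K)$ by Wedderburn's theorem, and Theorem~1 is a standard
fact. So from now on $K$ is infinite. All algebras are associative and
have a unit.

Let $\rho(e)$ be the rank of multiplication of $e\times e$ matrices
over the prime field of $K$. We use the following facts, see
[13, Chapters 14 and~15].
\begin{itemize}
\item The exponent $\omega\geq2$ depends only on the characteristic.
We have $\rho(e)=O(e^{\omega+\eta})$ for each $\eta>0$, and
$R_F(M_e(F))\geq e^\omega$ for every field $F$ of this characteristic.
\item A bilinear algorithm for matrices remains valid when the entries
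lie in an arbitrary $K$-algebra.
\item If $L/K$ is separable of degree $\ell$, then
$R_K(L)\leq2\ell-1$.
\item The rank of a bilinear map is at most twice the number of
nonscalar multiplications in any program computing it.
\end{itemize}
Rank does not increase under extension of scalars. So the first fact
already gives the lower bound in Theorem~1.

For $K$-algebras $\Lambda,\Gamma$ we write $t\Lambda\preceq t'\Gamma$,
and say that $t$ products in $\Lambda$ {\em reduce} to $t'$ products
in $\Gamma$, if there are $K$-linear maps
$\alpha,\beta\colon\Lambda^t\to\Gamma^{t'}$ and
$\gamma\colon\Gamma^{t'}\to\Lambda^t$ such that
$$ xy=\gamma(\alpha(x)\beta(y))\qquad(x,y\in\Lambda^t). $$
Multiplication here is componentwise. We use the same words when the
factors range over a subspace of $\Lambda$. Reductions can be composed
and can be performed side by side. The inequality $R_K(\Lambda)\leq r$
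means that $\Lambda\preceq rK$.

The standard facts about central simple algebras used below can be
found in [14].
\medskip

{\bf 3. An algorithm commuting with an automorphism.} Call a set of
integers $P$ {\em progression-free} if $\lambda+\mu=2\nu$ with
$\lambda,\mu,\nu\in P$ implies $\lambda=\mu=\nu$. By Behrend's theorem
[15], the set $\{0,\ldots,m-1\}$ contains such a subset of size
$m^{1-o(1)}$.

Fix $m\geq2$ and a progression-free $P\subseteq\{0,\ldots,m-1\}$.
Since $K$ is infinite, we can choose $\xi\in K^\ast$ such that
$1,\xi,\ldots,\xi^{2m-2}$ are distinct.

Let $S$ be a $K$-algebra with a $K$-algebra automorphism $\varphi$.
Suppose that elements $f_u^\lambda,g_u^\lambda\in S$ are given for
$\lambda\in P$ and $0\leq u<m$; for other $u$ they are understood to
be zero. We wish to compute all the sums
$$ h_w^\lambda=\sum_{u+v=w}f_u^\lambda\,\varphi^u(g_v^\lambda),
   \qquad\lambda\in P,\quad 0\leq w\leq2m-2. \eqno(1) $$
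Define matrices $X,Y\in M_{4m}(S)$, with rows and columns numbered
from $0$, by
$$ X_{ij}=\sum_{\lambda\in P}\xi^{\lambda(2i-j)}\varphi^i(f^\lambda_{j-i}),
   \qquad
   Y_{jk}=\sum_{\mu\in P}\xi^{\mu j}\varphi^j(g^\mu_{k-j}). $$

{\bf Lemma 4.} {\em There are scalars $a_{\nu i}\in K$, depending only
on $m$ and $\xi$, such that
$$ h_w^\nu=\sum_{i=0}^{2m-2}a_{\nu i}\,\varphi^{-i}\big((XY)_{i,i+w}\big)
   \qquad(\nu\in P,\ 0\leq w\leq2m-2). $$ }

{\bf Proof.} Let $0\leq i\leq2m-2$. Then the indices $i+w$ and
$j=i+u$, for $0\leq u<m$, are less than $4m$. Hence
$$ (XY)_{i,i+w}=\sum_{\lambda,\mu\in P}\ \sum_{u+v=w}
   \xi^{\lambda(i-u)+\mu(i+u)}\,
   \varphi^i(f_u^\lambda)\,\varphi^{i+u}(g_v^\mu). $$
Apply $\varphi^{-i}$ and collect the terms with $\lambda+\mu=l$. We
obtain
$$ \varphi^{-i}\big((XY)_{i,i+w}\big)=\sum_{l=0}^{2m-2}\xi^{li}Z_{l,w}\,,
   \qquad
   Z_{l,w}=\sum_{\lambda+\mu=l}\ \sum_{u+v=w}
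   \xi^{(\mu-\lambda)u}f_u^\lambda\,\varphi^u(g_v^\mu). $$
The Vandermonde matrix $(\xi^{li})_{0\leq i,l\leq2m-2}$ is invertible,
so each $Z_{l,w}$ is a $K$-linear combination of the left-hand sides.
For $l=2\nu$ with $\nu\in P$, only the pair $\lambda=\mu=\nu$
contributes. Thus $Z_{2\nu,w}=h_w^\nu$. \hfill $\square$
\smallskip

Let $\Gamma$ be a $K$-algebra with a $K$-algebra automorphism $\tau$.
The skew polynomial ring $\Gamma[y;\tau]$ is defined by the rule
$ya=\tau(a)y$.
\smallskip

{\bf Proposition 5.} {\em For each $\eta>0$ there is $c_1$, depending
only on $\eta$ and the characteristic, such that a product of two
elements of $\Gamma[y;\tau]$ of degree $<d$ reduces to at most
$c_1d^{\omega-1+\eta}$ products in $\Gamma$. The linear maps of the
reduction take at most $c_1d^{\omega-1+\eta}$ steps, each being an
addition in $\Gamma$, a multiplication by an element of $K$, or an
application of a power of $\tau$. }
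\smallskip

{\bf Proof.} Take $P$ as in Behrend's theorem, and put $t=|P|$ and
$q=\lceil\rho(4m)/t\rceil$. Then $q\leq m^{\omega-1+o(1)}$, so we can
fix $m$ with $q\leq m^{\omega-1+\eta}$. Note that
$q\geq(4m)^2/m=16m$.

We show by induction on $k$ that $t$ products of polynomials of degree
$<m^k$ reduce to $tq^k$ products in $\Gamma$. This is trivial for
$k=0$. Let $k\geq1$, $B=m^{k-1}$ and $S=\Gamma[y;\tau]$. Let $\varphi$
be the automorphism of $S$ that applies $\tau^B$ to every coefficient.
Then $y^Bf=\varphi(f)y^B$ for all $f\in S$.

Number the given pairs of polynomials by the elements $\lambda\in P$,
and write
$$ f^\lambda=\sum_{u<m}f_u^\lambda y^{Bu},\qquad
   g^\lambda=\sum_{v<m}g_v^\lambda y^{Bv}, $$
where $f_u^\lambda,g_v^\lambda\in S$ have degree $<B$. Then
$f^\lambda g^\lambda=\sum_wh_w^\lambda y^{Bw}$, with $h_w^\lambda$ as
in~(1). By Lemma~4 it suffices to compute $XY$.

The entries of $X$ and $Y$ have degree $<B$, and so do their
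$K$-linear combinations. Therefore a bilinear algorithm finds $XY$
from $\rho(4m)$ products of polynomials of degree $<B$. Divide these
products into $q$ batches of $t$, adding zero products if necessary,
and apply the induction hypothesis to each batch. This completes the
induction.

Outside the recursive calls we performed a number of linear
operations, bounded in terms of $m$, on polynomials with fewer than
$2B$ coefficients. So the number $N_k$ of linear steps satisfies
$N_k\leq qN_{k-1}+O(m^k)$. As $q\geq16m$, this gives $N_k=O(q^k)$.
Finally, take the least $k$ with $m^k\geq d$. Then
$q^k\leq qd^{\omega-1+\eta}$, and $t,q$ are constants.
\hfill $\square$
\smallskip

If $\Gamma=K^{\mathbb Z}$ and $\tau$ is the shift, then
$\Gamma[y;\tau]$ consists of infinite triangular band matrices. In
this case Proposition~5 gives a matrix multiplication algorithm
invariant under conjugation by the shift.
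\medskip

{\bf 4. One step of a tower.} In this section $K\subseteq F\subset E$
are finite separable extensions, $e=[E:F]$, and $E=F(\theta)$. Let
$\Lambda$ be a central simple $F$-algebra containing $E$, and let
$\Gamma$ be the centralizer of $E$ in $\Lambda$. By the double
centralizer theorem, $\Gamma$ is central simple over $E$, and
$$ \dim_F\Lambda=e\dim_F\Gamma. \eqno(2) $$
All reductions are over $K$. The first lemma needs no assumption on
$E/F$, but it is efficient only for many products at once.
\smallskip

{\bf Lemma 6.} {\em We have
$\lceil e/2\rceil\Lambda\preceq\rho(e)\Gamma$. Consequently, if
$t\geq e$, then $t$ products in $\Lambda$ reduce to at most
$3t\rho(e)/e$ products in $\Gamma$. }
\smallskip

{\bf Proof.} A finite-dimensional module over the simple algebra
$\Gamma$ is determined by its dimension. So by (2) the right
$\Gamma$-module $\Lambda$ is free of rank $e$, and its endomorphism
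ring is $M_e(\Gamma)$. Since $E$ is the center of $\Gamma$, the
formula
$$ \Phi(x\otimes a)\colon v\mapsto xva\qquad(x,v\in\Lambda,\ a\in E) $$
defines an algebra homomorphism
$\Phi\colon\Lambda\otimes_FE\to M_e(\Gamma)$. It is injective, because
$\Lambda\otimes_FE$ is simple.

Let $T$ be a central variable. Substitution of $1\otimes\theta$ for
$T$, followed by $\Phi$, gives a homomorphism
$\Psi\colon\Lambda[T]\to M_e(\Gamma)$. It is injective on polynomials
of degree $<e$.

Put $h=\lceil e/2\rceil$ and fix distinct $a_1,\ldots,a_h\in K$. Given
$h$ pairs $x_i,y_i\in\Lambda$, interpolate them by polynomials
$x(T),y(T)$ of degree $<h$, so that $x(a_i)=x_i$ and $y(a_i)=y_i$. The
product $z(T)=x(T)y(T)$ has degree at most $2h-2<e$. Hence it is
recovered $K$-linearly from the matrix $\Psi(z)=\Psi(x)\Psi(y)$. This
matrix costs $\rho(e)$ products in $\Gamma$, and $z(a_i)=x_iy_i$.

The second statement follows from
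$\lceil t/h\rceil\leq2t/e+1\leq3t/e$. \hfill $\square$
\smallskip

For a cyclic step no batch is needed.
\smallskip

{\bf Lemma 7.} {\em If $E/F$ is cyclic, then one product in $\Lambda$
reduces to at most $c_1e^{\omega-1+\eta}$ products in $\Gamma$. }
\smallskip

{\bf Proof.} Let $\sigma$ generate ${\rm Gal}(E/F)$. By the
Skolem--Noether theorem there is an invertible $u\in\Lambda$ with
$uau^{-1}=\sigma(a)$ for all $a\in E$. Conjugation by $u$ preserves
$E$, and so induces a $K$-algebra automorphism $\tau$ of $\Gamma$.

Regard $\Lambda$ as a left vector space over $E$. Right multiplication
by $\theta$ is a linear operator on it, and acts on $\Gamma u^i$ as
the scalar $\sigma^i(\theta)$. These scalars are distinct for
$0\leq i<e$. Together with (2) this gives
$\Lambda=\bigoplus_{i<e}\Gamma u^i$.

Thus the homomorphism $\Gamma[y;\tau]\to\Lambda$, $y\mapsto u$, maps
the polynomials of degree $<e$ bijectively onto $\Lambda$. Lift the
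two factors, multiply them by Proposition~5, and substitute $u$
for~$y$. \hfill $\square$
\medskip

{\bf 5. Proof of Theorem 1.} Put $\eta=\varepsilon/3$. Let $L$ be the
top field of the tower, and let $\ell=[L:K]$. Since $L$ splits $A$,
the Brauer class of $A$ contains an algebra $A'$ of degree $\ell$
having $L$ as a maximal subfield. As $\ell$ divides $n$, we have
$A\cong M_{n/\ell}(A')$, whence $R_K(A)\leq\rho(n/\ell)R_K(A')$. So it
suffices to consider the case $L\subset A$, $[L:K]=n$.

By Lemmas 6 and 7 there is a constant $c\geq1$ with the following
property. In the setting of Section~4,
$$ t\Lambda\preceq\lfloor c\,t\,e^{\omega-1+\eta}\rfloor\,\Gamma
   \qquad\mbox{if $E/F$ is cyclic or $t\geq e$}. \eqno(3) $$
Choose an integer $Q\geq2$ with $c^2\leq Q^\eta$, and put
$t_0=\max(b,Q^2)$.

We first delete some fields from the tower. Call a step {\em long} if
its degree exceeds $Q$, and {\em short} otherwise. Keep all the long
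steps. Go through each maximal run of short steps from the bottom,
merging steps until their total degree first exceeds $Q$, and then
starting a new merged step. Every merged step has degree at most
$Q^2$. Only the last merged step of a run can have degree $\leq Q$,
and it is followed by a long step or by the end of the tower.

Denote the new tower again by $K_0\subset\ldots\subset K_s$, and put
$e_j=[K_j:K_{j-1}]$. Each step is now either cyclic or of degree at
most $t_0$. At most $\log_Qn$ steps have degree greater than $Q$.
Hence $s\leq2\log_Qn+1$, and
$$ c^s\leq c\,n^\eta. \eqno(4) $$

Let $A_j$ be the centralizer of $K_j$ in $A$. Then $A_0=A$ and
$A_s=L$. Moreover, $A_{j-1}$ is central simple over $K_{j-1}$ and
contains $K_j$, and the centralizer of $K_j$ in it is $A_j$. Define
$$ t_j=\lfloor c\,t_{j-1}e_j^{\omega-1+\eta}\rfloor,\qquad j=1,\ldots,s. $$
This sequence is nondecreasing, so $t_{j-1}\geq t_0\geq e_j$ at every
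step that is not cyclic. Thus (3) applies at all the steps, and
$$ A\preceq t_0A_0\preceq t_1A_1\preceq\ldots\preceq t_sL. \eqno(5) $$
By (4),
$$ t_j\leq c\,t_0\,n^\eta\,[K_j:K]^{\omega-1+\eta}. \eqno(6) $$
Since $R_K(L)\leq2n-1$, we conclude that
$$ R_K(A)\leq2n\,t_s\leq2cQ^2\,b\,n^{\omega+2\eta}. $$
The constants $c$ and $Q$ depend only on $\varepsilon$ and the
characteristic. Theorem~1 is proved. \hfill $\square$
\medskip

{\bf 6. Algebras to which Theorem 1 applies.} In this section $A$ is a
central simple $K$-algebra of degree $n$. The implied constants depend
only on $\varepsilon>0$ and the characteristic.
\smallskip

{\bf Corollary 8.} {\em We have $R_K(A)=O(n^{\omega+\varepsilon})$ in
each of the following cases.

1) $A$ is a crossed product, and every composition factor of its group
is cyclic or alternating.

2) $A$ is a tensor product of any number of cyclic algebras and matrix
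algebras. For example, $A$ may be the Clifford algebra of a
nondegenerate quadratic form of even dimension.

3) $K=k((z))$ for a number field $k$. }
\smallskip

{\bf Proof.} 1) Refine a composition series by means of the chain of
point stabilizers in each alternating factor, and pass to the fixed
fields. An alternating factor on $N$ letters gives steps of degree at
most $N$, and $2^{N-2}\leq N!/2\leq n$. So the defect is at most
$2+\log_2n$. Apply Theorem~1 with $\varepsilon/2$.

2) The compositum of the cyclic extensions defining the factors splits
$A$. Its Galois group embeds in the product of their Galois groups, so
it is abelian of order dividing $n$. This gives a tower of defect $1$.
The Clifford algebra in question is a tensor product of quaternion
algebras.

3) By Witt's description of the Brauer group of $k((z))$, the class of
$A$ has the form $\delta+(\chi,z)$. Here $\delta\in{\rm Br}(k)$, and
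$\chi$ is a character defining a cyclic extension $k'/k$. The index of
$A$ is $[k':k]\cdot{\rm ind}(\delta_{k'})$, see [16]. Every division
algebra over a number field is cyclic, so $\delta_{k'}$ is split by a
cyclic extension $k''/k'$ of degree ${\rm ind}(\delta_{k'})$. Then
$k((z))\subseteq k'((z))\subseteq k''((z))$ is a splitting tower of
defect~$1$. \hfill $\square$
\smallskip

Case 3) includes Brussel's division algebras over ${\mathbb Q}((z))$
that are not crossed products~[16]. The next statements assume nothing
about the subfields of~$A$.
\smallskip

{\bf Corollary 9.} {\em 1) For every prime $p$ there is a finite
separable extension $K'/K$ of degree prime to $p$ such that
$R_{K'}(A\otimes_KK')=O(n^{\omega+\varepsilon})$. In particular, if
the absolute Galois group of $K$ is a pro-$p$ group, then
$R_K(A)=O(n^{\omega+\varepsilon})$.

2) If all prime powers dividing the index of $A$ are at most
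$q\geq1$, then $R_K(A)=O(qn^{\omega+\varepsilon})$. }
\smallskip

{\bf Proof.} 1) Let $E$ be a separable maximal subfield of the
division algebra underlying $A$. It splits $A$, and $[E:K]$ divides
$n$. Let $N$ be its Galois closure, $G={\rm Gal}(N/K)$ and
$H={\rm Gal}(N/E)$. Choose a Sylow $p$-subgroup $P$ of $G$ containing
a Sylow $p$-subgroup of $H$, and put $K'=N^P$.

The field $EK'=N^{H\cap P}$ splits $A\otimes_KK'$. Its degree over
$K'$ is $|P:H\cap P|$, which is the $p$-part of $[E:K]$ and so divides
$n$. Any subgroup of a finite $p$-group is joined to the whole group
by a chain in which each term is normal of index $p$ in the next.
Hence $EK'/K'$ is a tower of cyclic extensions, and Theorem~1 applies.

2) The underlying division algebra is a tensor product of division
algebras of pairwise coprime prime power degrees. Choose a separable
maximal subfield in each factor. Their successive composita form a
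splitting tower of defect at most $q$. \hfill $\square$
\medskip

{\bf 7. Proof of Theorem 2.} For the lower bound, note that all the
operations in $L$ except multiplications are $K$-linear. So a program
with $N$ operations gives a program over $K$ with at most $(2n-1)N$
nonscalar multiplications. Therefore $n^\omega\leq R_K(A)\leq4nN$.

For the upper bound, take the tower given by a composition series of
$G$. It has defect $1$. Modify it as in Section~5, so that $t_0=Q^2$.
Put $G_j={\rm Gal}(L/K_j)$ and $n_j=|G_j|$. Then
$A_j=\bigoplus_{g\in G_j}Lu_g$. We claim that the linear maps of the
$j$th reduction in (5) take $O(t_jn_j)$ operations in~$L$.

Call the elements $au_g$ with $a\in L^\ast$ {\em monomials}. They form
a group. We have
$$ (au_g)(xu_h)=a\kappa(g,h)\,g(x)\,u_{gh}\,,\qquad
   (xu_h)(au_g)=h(a)\kappa(h,g)\,x\,u_{hg}\,. $$
So multiplication by a fixed monomial, on either side, takes at most
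two operations per coordinate. Splitting an element according to the
cosets of $G_j$ takes no operations.

Suppose the step is cyclic, and use Lemma~7. We can take $u=u_g$,
where $g$ generates $G_{j-1}/G_j$. To write an element of $A_{j-1}$ as
$\sum x_iu^i$ with $x_i\in A_j$, split it by cosets and multiply the
parts on the right by the monomials $u^{-i}$. This, and the final
substitution of $u$ for $y$, take $O(e_jn_j)$ operations. Every power
of $\tau$ is conjugation by a fixed monomial, so each linear step of
Proposition~5 takes $O(n_j)$ operations. For $t_{j-1}$ products the
total is $O(t_{j-1}e_j^{\omega-1+\eta}n_j)=O(t_jn_j)$.

Otherwise $e_j\leq Q^2$, and we use Lemma~6. As a basis of the right
$A_j$-module $A_{j-1}$ take the $u_g$, where $g$ runs over
representatives of the left cosets of $G_j$ in $G_{j-1}$. For a
polynomial $z(T)=\sum_{i<e_j}z_iT^i$, the column of $\Psi(z)$ with
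number $g$ consists of the coordinates of
$$ \sum_iz_iu_g\theta^i=\Big(\sum_iz_i\,g(\theta)^i\Big)u_g\,. $$
So $\Psi(z)$ is obtained from $z$ by a bounded number of additions and
multiplications by fixed monomials. Conversely, the columns of
$\Psi(z)$ give in the same way the elements $\sum_iz_ig(\theta)^i$.
The $e_j$ elements $g(\theta)\in L$ are distinct, since the stabilizer
of $\theta$ in $G_{j-1}$ is $G_j$. Hence the $z_i$ are recovered by
multiplying on the right by the inverse of a fixed Vandermonde matrix
over $L$. Interpolation and evaluation at the points $a_i$ use only
scalars from $K$. Thus each batch takes $O(n_{j-1})=O(n_j)$
operations, and there are at most $t_{j-1}$ batches. The claim is
proved.

Since $[K_j:K]\,n_j=n$ and $\omega\geq2$, inequality (6) gives
$t_jn_j=O(n^{\omega-1+2\eta})$. There are at most $\log_2n$ steps, and
at the end we perform $t_s$ multiplications in $L$. The total is
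$O(n^{\omega-1+3\eta})=O(n^{\omega-1+\varepsilon})$. \hfill $\square$
\medskip

{\bf 8. Invariant decompositions.} We first justify the passage from
algebras to decompositions of ${\mathcal T}$ mentioned in the
Introduction. Let $G={\rm Gal}(L/K)$ act on $M_n(L)$ by ring
automorphisms extending its action on scalars, and let $A$ be the
fixed ring. By Galois descent $A\otimes_KL=M_n(L)$, so $A$ is central
simple of degree~$n$.
\smallskip

{\bf Lemma 10.} {\em Over $L$ we have
${\mathcal T}=\sum_{s=1}^ra_s\otimes b_s\otimes c_s$, where $r=R_K(A)$
and all $a_s,b_s,c_s$ lie in $A$. }
\smallskip

{\bf Proof.} The form ${\rm tr}(xy)$ restricts to a nondegenerate
$K$-valued form on $A$. So there are $a_s,b_s,c_s\in A$ such that
$yx=\sum_s{\rm tr}(a_sx)\,{\rm tr}(b_sy)\,c_s$ for $x,y\in A$. By
linearity,
$$ {\rm tr}(yxz)=\sum_s{\rm tr}(a_sx)\,{\rm tr}(b_sy)\,{\rm tr}(c_sz) $$
for all $x,y,z\in M_n(L)$. On the other hand,
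${\rm tr}(yxz)=\sum_{i,j,k}{\rm tr}(e_{ij}x)\,{\rm tr}(e_{jk}y)\,
{\rm tr}(e_{ki}z)$. The two tensors therefore coincide.
\hfill $\square$
\smallskip

{\bf Proof of Theorem 3.} Let $\chi_1,\ldots,\chi_k$ generate the
character group of $H$. Then $H$ acts faithfully on
$L={\mathbb C}(z_1,\ldots,z_k)$ by $h(z_i)=\chi_i(h)z_i$. Put $K=L^H$.
Let $H$ act on $M_n(L)=M\otimes_{\mathbb C}L$ through both factors,
and let $A$ be the fixed ring.

We show that $A$ has a splitting tower of defect $1$. Commutators of
lifts to $GL(n,{\mathbb C})$ define an alternating bimultiplicative
pairing $H\times H\to{\mathbb C}^\ast$. Let $H_0$ be maximal among the
subgroups on which this pairing is trivial. By maximality, every
element orthogonal to $H_0$ lies in $H_0$.

The lifts of the elements of $H_0$ commute and are diagonalizable. The
group $H$ permutes their joint eigenspaces in ${\mathbb C}^n$, and the
stabilizer of each eigenspace consists of the elements orthogonal to
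$H_0$. So $H/H_0$ acts freely on the set of eigenspaces, and $|H:H_0|$
divides $n$. Further, a common eigenbasis gives an idempotent of rank
one fixed by $H_0$. It lies in $M_n(L)^{H_0}=A\otimes_KL^{H_0}$ and
generates there a left ideal of dimension $n$. Hence this algebra is
split. Thus $A$ is split by the abelian extension $L^{H_0}/K$, whose
degree divides~$n$.

By Theorem~1 and Lemma~10, the tensor ${\mathcal T}$ lies in the
$L$-span of $r\leq Cn^{\omega+\varepsilon}$ decomposable tensors
$v_1,\ldots,v_r$, each fixed by $H$. After discarding some of them we
may assume that they are linearly independent. Multiply
$v_1\wedge\ldots\wedge v_r$ by an $H$-invariant common denominator of
its coordinates. We obtain a nonzero $H$-fixed polynomial
$$ w(z)=\sum_\nu w_\nu z^\nu,\qquad
   w_\nu\in{\textstyle\bigwedge^r}(M^{\otimes3}). $$
Every monomial $z^\nu$ is a semiinvariant of $H$. Therefore every
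coefficient $w_\nu$ is a semiinvariant too.

For $z$ in a nonempty Zariski open set $W\subset({\mathbb C}^\ast)^k$,
the vector $w(z)$ is the Pl\"ucker vector of a subspace $U(z)$ that
contains ${\mathcal T}$ and is spanned by $r$ decomposable tensors.
Choose integers $d_1,\ldots,d_k$ such that $\sum_id_i\nu_i$ attains
its minimum on the set $\{\nu\mid w_\nu\ne0\}$ at a single point
$\nu^\ast$. Take $z^0\in W$ and put $z_i(\zeta)=z_i^0\zeta^{d_i}$.
Since $z(1)\in W$, we have $z(\zeta)\in W$ for all but finitely many
$\zeta\in{\mathbb C}^\ast$.

As $\zeta\to0$, the line spanned by $w(z(\zeta))$ tends to the line
spanned by $w_{\nu^\ast}$. The Grassmannian is closed, so
$U(z(\zeta))$ tends to an $r$-dimensional subspace $U$ with Pl\"ucker
vector $w_{\nu^\ast}$. This subspace contains ${\mathcal T}$, and it
is $H$-invariant because $w_{\nu^\ast}$ is a semiinvariant.
\hfill $\square$

\medskip

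\begin{center}\textbf{References}\end{center}
\medskip

1. Burichenko V.P., Symmetries of matrix multiplication algorithms. I
// arXiv: 1508.01110, 2015.

2. Chiantini L., Ikenmeyer C., Landsberg J.M., Ottaviani G., The
geometry of rank decompositions of matrix multiplication I:
$2\times2$ matrices // Experimental Mathematics 28:3 (2019), 322--327.

3. Grochow J.A., Moore C., Matrix multiplication algorithms from group
orbits // arXiv: 1612.01527, 2016.

4. Burichenko V.P., Non-existence of a short algorithm for
multiplication of $3\times3$ matrices with group $S_4\times S_3$,
Parts I and II // arXiv: 2211.03404 and 2211.04032, 2022.

5. OpenAI, An upper bound of $9/4$ for the matrix multiplication
exponent // Preprint, github.com/openai/math, 2026.

6. Landsberg J.M., Micha{\l}ek M., On the geometry of border rank
algorithms for matrix multiplication and other tensors with symmetry
// arXiv: 1601.08229, 2016.

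7. Caruso X., Le Borgne J., Fast multiplication for skew polynomials
// Proc. ISSAC 2017. See also arXiv: 1702.01665.

8. Puchinger S., Wachter-Zeh A., Fast operations on linearized
polynomials and their applications in coding theory //
arXiv: 1512.06520, 2015.

9. Chen Q., Ye K., A quasi-optimal lower bound for skew polynomial
multiplication // Proc. ISSAC 2024. See also arXiv: 2402.04134.

10. Ye K., Cao Y., Qiu R., Complexity of low-degree skew polynomial
multiplication over finite fields // arXiv: 2607.00476, 2026.

11. Coppersmith D., Winograd S., Matrix multiplication via arithmetic
progressions // J. Symbolic Comput. 9 (1990), 251--280.

12. Sch\"onhage A., Partial and total matrix multiplication // SIAM J.
Comput. 10 (1981), 434--455.

13. B\"urgisser P., Clausen M., Shokrollahi M.A., Algebraic Complexity
Theory. Springer, 1997.

14. Pierce R.S., Associative Algebras. Springer, 1982.

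15. Behrend F.A., On sets of integers which contain no three terms in
arithmetical progression // Proc. Nat. Acad. Sci. USA 32 (1946),
331--332.

16. Brussel E., Noncrossed products and nonabelian crossed products
over ${\mathbb Q}(t)$ and ${\mathbb Q}((t))$ // Amer. J. Math. 117
(1995), 377--393.

\end{document}
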